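\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{condP}{Condition P}
\newtheorem*{condA}{Condition A}
\newtheorem*{condS}{Condition S$_r$}
\DeclareMathOperator{\tr}{tr}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{How Fast Can a Spectral Shell Move? Smoothness in Time Fixes the Velocity Exponent of Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shell models of neural scaling laws take the small eigenvalues $\lambda$ of the tangent kernel to move at a speed proportional to $\lambda$. Perturbation theory allows the much larger speed $\sqrt\lambda$. The linear law has been obtained from a postulated log--shift invariance, which is attributed to residual architectures.

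We ask which exponents $a$ in a speed law $\lambda^a$ training can produce, and we determine them. If the Jacobian has $r$ bounded time derivatives, the possible exponents are exactly $a\ge 1-1/(2r)$. If it is smooth and the kernel has a power--law tail, then either the tail is frozen to leading order or $a=1$. For analytic paths with a fixed spectral exponent, the optimal bound is $\lambda\log(1/\lambda)$. The bounds hold on average over a shell and over time. They cover off--diagonal couplings, involve no dimension, and apply to plain mean--field $\tanh$ networks uniformly in width and data.

The proofs rest on a sharp Bernstein inequality for matrix polynomials, in which the effective dimension takes the place of the matrix size.
\end{abstract}

\section{Introduction}

Many accounts of neural scaling laws \cite{kaplan} trace the power law in the loss to a power law in the spectrum of the tangent kernel $M=JJ^*$, where $J$ is the parameter Jacobian \cite{jacot,bordelon}. Outside the lazy regime this spectrum moves. Zhang's Generalized Resolution--Shell Dynamics (GRSD) describes the motion by a velocity field on logarithmic shells \cite{zhangshell}, and in \cite{zhang} the law $c_0\lambda/t$ for this field is derived from four conditions. The factor $\lambda$ comes from the fourth, log--shift invariance. That condition postulates, among other things, that the diagonal entries of $\dot M$ in the eigenbasis of $M$ are proportional to the eigenvalues. The same paper argues that deep residual structure produces this behavior, and measures a log--log slope close to one in a ResNet--18.

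A slope of one needs an explanation. Since $\dot M=\dot JJ^*+J\dot J^*$, first--order perturbation theory gives
\begin{equation}\label{eq:weyl}
|\dot\lambda|\le 2\|\dot J\|_{\op}\sqrt\lambda .
\end{equation}
This is attained whenever $\dot J$ is aligned with the singular vectors in question. A mode at $\lambda=10^{-8}$ may therefore move $10^4$ times faster than the linear law suggests.

The more precise results that we know of concern particular models. They include the invariance of bulk spectra in two--layer networks of linear width \cite{wang}, a comparison of kernel eigenvalues before and after one gradient step \cite{lobo}, mean--field descriptions of bulk and outliers \cite{lauditi}, and singular--value dynamics for the input--output maps of linear and fixed--gate networks \cite{arora,haas}. Relative perturbation theory \cite{ipsen} does give bounds proportional to $\lambda$, but it assumes that the perturbation is multiplicative or relatively bounded, which is the point at issue. The general regularity theory of matrix families \cite{pr} makes singular values Lipschitz, which is \eqref{eq:weyl} again.

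This leads to the question of the present paper: \emph{which velocity exponents can training produce at all, when nothing is assumed about the architecture?}

The answer depends only on the regularity of $t\mapsto J(t)$. One bounded derivative, the norm bound assumed in \cite{zhang}, permits the exponent $1/2$. With $r$ derivatives the smallest possible exponent is $1-1/(2r)$, so smooth paths exclude every exponent below one. Exponents above one are too slow to change a power--law tail. Hence a smooth path that changes its tail has exponent exactly one, with or without skip connections. Informally, a small singular value can move quickly only by oscillating quickly, or by being replaced by a larger one. Smoothness limits the first mechanism, and the shortage of large singular values limits the second.

The difficulty is to prove this without paying for the dimension. If $J(t)$ is an $n\times n$ polynomial of degree $m$, then $\det(M(t)-\lambda)$ has degree at most $2mn$, which bounds the number of crossings of the level $\lambda$. This is useless when $n$ is the size of a data set. Our main tool, Theorem~\ref{thm:bernstein}, is an integral inequality in which $n$ is replaced by the effective dimension at scale $\lambda$.

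Several ingredients have scalar predecessors. Bernstein inequalities in $L^p$ with $p<1$ go back to Arestov \cite{arestov} and others. Versions on compact sets, with the equilibrium measure, are due to Baran \cite{baran}, Totik \cite{totik}, and Nagy and To\'okos \cite{nagy}. The bounded variation of $|f|^{1/r}$ for scalar $f\in C^r$ is the subject of \cite{cjs,gg}. Passing from polynomials to smooth maps by subdivision is Yomdin's method \cite{yomdin}. The scalar results do not apply eigenvalue by eigenvalue, because avoided crossings destroy any uniform control of the higher derivatives of eigenvalues.

Section~\ref{sec:shells} defines the shell speed, and Section~\ref{sec:main} states the conditions and main theorems. Section~\ref{sec:bernstein} presents the matrix inequality. Sections~\ref{sec:interp} and~\ref{sec:arch} relate the results to GRSD and to concrete networks, and Section~\ref{sec:disc} lists their limitations. Full proofs are in the appendix.

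\section{Spectral Shells and Their Speed}\label{sec:shells}

\subsection{Shells and couplings}

Let $J(t)$, $t\in[0,T]$, be Hilbert--Schmidt operators between separable real Hilbert spaces. Matrices of any size are included. Let $M=JJ^*$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and measurably chosen orthonormal eigenvectors $\phi_i$. The couplings measured in \cite{zhang} are
\[
\Omega_{ij}=\langle\phi_i,\dot M\phi_j\rangle,\qquad \dot M=\dot JJ^*+J\dot J^* .
\]
For a simple eigenvalue, $\Omega_{ii}=\dot\lambda_i$. For $\lambda>0$, the shell, its size, and the effective dimension \cite{cdv} are
\[
\mathcal S_\lambda=\{i:\lambda\le\lambda_i<2\lambda\},\qquad
n_\lambda=|\mathcal S_\lambda|,\qquad
N_\lambda=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}.
\]
All three depend on $t$. We always have $n_\lambda\le2N_\lambda$. If $\lambda_j\sim cj^{-\alpha}$ with $\alpha>1$, then $n_\lambda\asymp N_\lambda\asymp\lambda^{-1/\alpha}$ as $\lambda\to0$.

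\subsection{Shell speed}

Write $s_j(\cdot)$ for singular values, $\|\cdot\|_1$ for the trace norm, and $P_I$ for the spectral projection of $M$ on $I$. Define
\[
V(\lambda,t)=\bigl\|P_{[\lambda,2\lambda)}\dot M P_{[0,2\lambda)}\bigr\|_1,\qquad
v(\lambda,t)=\frac{V(\lambda,t)}{N_\lambda(t)},\qquad
\bar v(\lambda)=\int_0^Tv(\lambda,t)\,dt,
\]
with $v=0$ when the shell is empty. We call $v$ the \emph{shell speed}. The block in $V$ contains the couplings of the shell with itself and with all lower shells. Since $\Omega$ is symmetric, these blocks for dyadic $\lambda$ account for all of its entries. In particular, for any eigenbasis,
\begin{equation}\label{eq:drift}
\frac1{n_\lambda}\sum_{i\in\mathcal S_\lambda}|\Omega_{ii}|\le\frac{N_\lambda}{n_\lambda}\,v(\lambda,t).
\end{equation}
On a power--law spectrum, $v$ thus controls the mean absolute drift of the eigenvalues in a shell. No cancellation between modes or between times is involved.

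\section{Sufficient Conditions for a Speed Limit}\label{sec:main}

\subsection{Statement of the conditions}

The following three conditions are alternatives. Each comes with an \emph{effective degree} $d(\lambda)$.

\begin{condP}[Polynomial path]
$J(t)$ is a polynomial in $t$ of degree at most $m$. Put $d(\lambda)=m$.
\end{condP}

\begin{condA}[Analytic path]
$J$ extends holomorphically, in Hilbert--Schmidt norm, to the complex $\rho$--neighborhood of $[0,T]$, and $\|J\|_{\HS}\le B$ there. Put
\[
d(\lambda)=(1+2T/\rho)\bigl(6+2\log^+(B^2/\lambda)\bigr).
\]
\end{condA}

\begin{condS}[Path with $r\ge1$ derivatives]
Every matrix element $\langle\phi,J(t)\xi\rangle$ is $C^r$. The resulting derivatives of $J$ up to order $r$ are uniformly bounded operators, and $\|J^{(r)}\|_{\op}\le B$. Put
\[
d(\lambda)=r^3\bigl(1+T(B^2/\lambda)^{1/(2r)}\bigr).
\]
\end{condS}

Condition S$_1$ corresponds to the norm bound in Condition~3 of \cite{zhang}. None of the three conditions mentions eigenvectors, spectral gaps, or the position of $\dot J$ relative to $J$.

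\subsection{Main theorems}

\begin{theorem}[Speed limit]\label{thm:limit}
Under any one of Conditions P, A and S$_r$, for all $\lambda,k>0$,
\begin{equation}\label{eq:limit}
\int_{\{t\in[0,T]\,:\,N_\lambda(t)\le k\}}V(\lambda,t)\,dt\le85\,d(\lambda)\,k\,\lambda .
\end{equation}
Consequently, if $0<N_-\le N_+$ and $N_\lambda(t)\in[N_-,N_+]$ whenever the shell is nonempty, then
\begin{equation}\label{eq:vbar}
\bar v(\lambda)\le85\,d(\lambda)\Bigl(1+\log\frac{N_+}{N_-}\Bigr)\lambda .
\end{equation}
\end{theorem}

Unless the shell is always empty, one may take $N_-=1/2$ and $N_+=\sup_t\tr M(t)/\lambda$. If $\lambda_j(t)\asymp j^{-\alpha}$ uniformly in $t$, the ratio $N_+/N_-$ can be kept bounded as $\lambda\to0$. The three conditions then give bounds of order
\begin{equation}\label{eq:three}
m\lambda,\qquad \lambda\log(1/\lambda),\qquad \lambda^{1-1/(2r)} .
\end{equation}

\begin{theorem}[Rigidity of the exponent]\label{thm:rigid}
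Assume $\sup_t\tr M(t)<\infty$.
\begin{enumerate}
\item[(i)] Under Condition S$_r$, for almost every $t$,
\[
v(\lambda,t)=O\bigl(\lambda^{1-1/(2r)}\log^3(1/\lambda)\bigr)\qquad\text{as }\lambda=2^{-j}\to0 .
\]
\item[(ii)] Let Condition S$_r$ hold for every $r$. Suppose that $\lambda_j(t)\sim c(t)j^{-\alpha(t)}$ as $j\to\infty$, uniformly in $t$, with $c>0$ and $\alpha>1$ continuous. Then either $c$ and $\alpha$ are both constant, or
\[
\bar v(\lambda)=\lambda^{1+o(1)}\qquad(\lambda\to0).
\]
If $\alpha$ is not constant, then also $\bar v(\lambda)\gtrsim\lambda\log(1/\lambda)$. The same conclusions hold for the time integral of the left side of \eqref{eq:drift}.
\end{enumerate}
\end{theorem}

\begin{theorem}[Attainable speeds]\label{thm:sharp}
Fix $\alpha>1$ and $T=1$. Each of the following occurs, as $\lambda\to0$, along a least--squares gradient flow with $\lambda_j(t)\asymp j^{-\alpha}$ uniformly in $t$:
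\begin{enumerate}
\item[(i)] Condition P with any $m\ge1$, and $\bar v\asymp m\lambda$ with constants independent of $m$;
\item[(ii)] Condition A, and $\bar v\asymp\lambda\log(1/\lambda)$;
\item[(iii)] Condition S$_r$, and $\bar v\asymp\lambda^a$, for any prescribed $a\ge1-1/(2r)$.
\end{enumerate}
\end{theorem}

Thus all three orders in \eqref{eq:three} are optimal. Under Condition S$_r$ and a bound on $\tr M$, the set of possible exponents is exactly $[1-1/(2r),\infty)$.

\subsection{Proof overview}

We rescale $\dot J$ by the resolvents at level $\lambda$:
\begin{equation}\label{eq:G}
G_\lambda=\sqrt\lambda\,(\lambda+JJ^*)^{-1/2}\,\dot J\,(\lambda+J^*J)^{-1/2}.
\end{equation}
The largest $n_\lambda$ singular values of $G_\lambda$ control $V/\lambda$. Unlike the spectral projections, the two resolvent factors change only by bounded multipliers when $J$ is perturbed by $\sqrt\lambda$. We may therefore replace the path by a piecewise polynomial of that accuracy, and $d(\lambda)$ measures the cost of doing so. The polynomial case is the content of the next section.

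\section{A Bernstein Inequality with the Effective Dimension}\label{sec:bernstein}

Let $E\subset\mathbb R$ be a finite union of nondegenerate compact intervals, and let $\omega_E$ be the density of its equilibrium probability measure. For $E=[-1,1]$ this is $1/(\pi\sqrt{1-t^2})$.

\begin{theorem}\label{thm:bernstein}
Let $J(t)$ be a polynomial of degree at most $m\ge1$ with Hilbert--Schmidt coefficients, and put $\mu=\pi m\,\omega_E$. Then for every $\lambda>0$,
\begin{equation}\label{eq:bernstein}
\int_E\sum_j\Bigl(\sqrt{\mu^2+s_j(G_\lambda)^2}-\mu\Bigr)dt\le\int_E\mu\,N_\lambda\,dt .
\end{equation}
For no $m$ can the right side be multiplied by a constant smaller than one. The inequality also holds for trigonometric polynomials of degree at most $m$, with $E=[0,2\pi]$ and $\mu=m$.
\end{theorem}

The summand is linear in large singular values and quadratic in small ones. This is why arbitrarily many modes far below $\lambda$ do no harm. The freedom to choose $E$ is what allows sublevel sets of $N_\lambda$ in \eqref{eq:limit}.

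For each $t_0\in E$, the proof builds a determinant that is dominated on $E$ by $\det(I+M/\lambda)$ and touches it at $t_0$. The maximum principle then compares their normal derivatives, and the error term integrates to zero. The construction was suggested by the positivity of the phase derivative of matrix inner functions \cite{potapov}, but it uses no factorization theory.

Theorem~\ref{thm:bernstein} also yields a matrix counterpart of the Bernstein inequalities for $p<1$.

\begin{corollary}\label{cor:power}
In Theorem~\ref{thm:bernstein}, let $J$ be a matrix of any size. Let $\varphi(x)=x/(x+\lambda)$ with $\lambda>0$, or $\varphi(x)=x^\gamma$ with $0<\gamma<1$. Then
\[
\int_E\Bigl\|\frac d{dt}\varphi(M)\Bigr\|_1dt\le4\int_E\mu\,\tr\varphi(M)\,dt .
\]
\end{corollary}

\section{Interpretation of the Results}\label{sec:interp}

\subsection{What remains of log--shift invariance}

The law $c_0\lambda/t$ makes three assertions: an exponent, a signed coefficient common to all shells, and a time dependence. By Theorem~\ref{thm:rigid}, the first needs only smoothness and a tail that moves. For smooth models, a slope near one is therefore not by itself evidence of a residual mechanism.

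Some smoothness is necessary. In the examples of Theorem~\ref{thm:sharp}, the columns of $J$ are orthogonal and each moves along itself. They satisfy the locality and incoherence conditions of \cite{zhang} and its bound on $\dot J$, and they include the exponent $1/2$.

\subsection{The two logarithms}

The speed $\lambda\log(1/\lambda)$ is that of a spectrum $j^{-\alpha(t)}$ whose exponent drifts. Such a drift has been observed in trained networks \cite{bordelon}. By Theorem~\ref{thm:rigid}(ii), it rules out any bound $\bar v=O(\lambda)$.

The logarithm in \eqref{eq:vbar} is also needed, and the GRSD law itself shows this. For $J(t)=t\,\mathrm{diag}(j^{-\alpha/2})$ we have $m=1$ and $\dot\lambda_j=2\lambda_j/t$. Hence $v\asymp\lambda/t$ for $t\ge C\sqrt\lambda$, and $\bar v\gtrsim\lambda\log(1/\lambda)$.

\subsection{Mixing between separated shells}

Eigenvectors rotate at the rates $\Omega_{ij}/(\lambda_i-\lambda_j)$. Between nonadjacent shells these are bounded in \cite{zhang} by $\|\dot M\|_{\op}$ divided by the gap, which is of order $1/\lambda$. Consider the block of rates with $i\in\mathcal S_\lambda$ and $\lambda_j<\lambda/2$. Its entries are $\int_0^\infty e^{-s\lambda_i}\Omega_{ij}e^{s\lambda_j}ds$, so its trace norm is at most $2V/\lambda$. On an analytic path, the total rotation per effective mode is therefore $O(\log^2(1/\lambda))$.

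\section{Implications for Architectures}\label{sec:arch}

\subsection{Plain multilayer perceptrons}

We use the mean--field parameterization \cite{mei,nguyen}. Layer $l$ is a standard probability space with measure $\nu_l$, and the last layer $L\ge2$ is a single point. A finite width corresponds to a uniform measure on a finite set. Put
\[
h^1(i)=\langle w(i),x\rangle,\qquad
h^l(i)=\int W^l(i,j)\tanh h^{l-1}(j)\,d\nu_{l-1}(j),\qquad f=h^L .
\]
Gradients and adjoints are taken in the $L^2$ norms of $w$ and the $W^l$.

\begin{proposition}\label{prop:mlp}
Let $\|x\|\le1$ almost surely, $\E y^2\le1$, and $|W^l|\le1$ at time zero. Train all layers by gradient flow on $\frac12\E(f-y)^2$. Then Condition A holds with $\rho$ and $B$ depending only on $L$ and $T$. Hence
\[
\bar v(\lambda)\le C(L,T)\,\lambda\log^2(1/\lambda)\qquad(0<\lambda\le1/2)
\]
for all widths, input dimensions and data distributions.
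\end{proposition}

This network has no skip connections, need not be deep, and is trained in a feature--learning scaling.

\subsection{Polynomial networks at a single checkpoint}

The experiments in \cite{zhang} probe one checkpoint in the gradient direction. If the weights contain Gaussian noise, as at initialization, the noise can replace the average over time.

\begin{proposition}\label{prop:gauss}
Let $J(\theta)$ be a polynomial of degree at most $m$ in finitely many parameters, and let $\theta\sim\mathcal N(\theta_0,\sigma^2I)$. Let $\xi(\theta)$ be any measurable unit vector field, such as the normalized gradient of a loss, and compute $\Omega$ with $\dot\theta=\xi(\theta)$. Then
\[
\E\sum_{i\in\mathcal S_\lambda}|\Omega_{ii}|\le\frac{34\,m}{\sigma}\,\lambda\,\E N_\lambda\qquad\text{for all }\lambda>0 .
\]
\end{proposition}

For a linear network of depth $L$, or one with fixed gates, $m=L-1$. The proof uses the Maurey--Pisier rotation \cite{pisier}, as in Kane's bound on the Gaussian surface area of polynomial threshold functions \cite{kane}.

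\section{Discussion and Limitations}\label{sec:disc}

\subsection{Scope}

The bounds concern averages over a shell, and we make no such claim for every individual eigenvalue. They control the drift of the spectrum, which is the velocity computed in the proofs and experiments of \cite{zhang}. That paper also defines a velocity as error flux divided by error density. This second velocity depends on how the error is distributed among the modes, and we do not bound it. Gate switches in ReLU networks violate our conditions, so the theorems do not apply directly to the networks measured in \cite{zhang}.

\subsection{Open directions}

We do not derive the factor $1/t$. Applied on $[T,2T]$, Theorem~\ref{thm:limit} gives an average speed of at most $\lambda/T$, up to logarithms, if $J$ is analytic and polynomially bounded in a sector around the time axis. It would be useful to know which gradient flows have this property. Another question is whether some standard architecture attains $\lambda\log(1/\lambda)$, since the models in Theorem~\ref{thm:sharp} are built for the purpose.

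\begin{thebibliography}{99}
\small
\bibitem{arestov} V.~V. Arestov. On integral inequalities for trigonometric polynomials and their derivatives. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 45, 1981.
\bibitem{arora} S.~Arora, N.~Cohen, W.~Hu, Y.~Luo. Implicit regularization in deep matrix factorization. \emph{NeurIPS}, 2019.
\bibitem{baran} M.~Baran. Bernstein type theorems for compact sets in $\mathbb R^n$. \emph{J. Approx. Theory} 69, 1992.
\bibitem{bordelon} B.~Bordelon, A.~Atanasov, C.~Pehlevan. A dynamical model of neural scaling laws. arXiv:2402.01092.
\bibitem{cdv} A.~Caponnetto, E.~De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{cjs} F.~Colombini, E.~Jannelli, S.~Spagnolo. Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. \emph{Ann. Sc. Norm. Super. Pisa} 10, 1983.
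\bibitem{gg} M.~Ghisi, M.~Gobbino. Higher order Glaeser inequalities and optimal regularity of roots of real functions. \emph{Ann. Sc. Norm. Super. Pisa} 12, 2013.
\bibitem{haas} N.~Haas, F.~Gatine, A.~M. Cosse, Z.~Bouraoui. Why deep Jacobian spectra separate: depth-induced scaling and singular-vector alignment. arXiv:2602.12384.
\bibitem{ipsen} I.~C.~F. Ipsen. Relative perturbation results for matrix eigenvalues and singular values. \emph{Acta Numerica} 7, 1998.
\bibitem{jacot} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{kane} D.~M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20, 2011.
\bibitem{kaplan} J.~Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.
\bibitem{lauditi} C.~Lauditi, C.~Pehlevan, B.~Bordelon. Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870.
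\bibitem{lobo} J.~Lobo, B.~Loureiro, L.~Tran-Thanh, F.~Liu. How does feature learning reshape the function space? arXiv:2605.17718.
\bibitem{mei} S.~Mei, A.~Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem{nagy} B.~Nagy, F.~To\'okos. Bernstein inequality in $L^\alpha$ norms. \emph{Acta Sci. Math. (Szeged)} 79, 2013.
\bibitem{nguyen} P.-M. Nguyen, H.~T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443.
\bibitem{pr} A.~Parusi\'nski, A.~Rainer. Perturbation theory of polynomials and linear operators. arXiv:2308.01299.
\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{potapov} V.~P. Potapov. The multiplicative structure of $J$-contractive matrix functions. \emph{Trudy Moskov. Mat. Obshch.} 4, 1955.
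\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{totik} V.~Totik. Polynomial inverse images and polynomial inequalities. \emph{Acta Math.} 187, 2001.
\bibitem{wang} Z.~Wang, A.~Engel, A.~Sarwate, I.~Dumitriu, T.~Chiang. Spectral evolution and invariance in linear-width neural networks. arXiv:2211.06506.
\bibitem{yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\bibitem{zhangshell} Y.~Zhang. Renormalizable spectral-shell dynamics as the origin of neural scaling laws. arXiv:2512.10427.
\bibitem{zhang} Y.~Zhang. When does learning renormalize? Sufficient conditions for power--law spectral dynamics. arXiv:2512.18209.
\end{thebibliography}

\appendix
\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:bernstein}}

\paragraph{Step I: Reduction to Hermitian matrices.}
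Replacing $J$ by $J/\sqrt\lambda$, we take $\lambda=1$. Compress $J$ on both sides by finite--rank projections that increase to the identity. This does not increase $N_1$, and the corresponding operators $G_1$ converge in norm at each $t$. By Fatou's lemma it suffices to treat matrices. Put
\[
A=\begin{pmatrix}0&J\\J^*&0\end{pmatrix},\qquad C=(I+A^2)^{-1/2},\qquad S=AC,\qquad G=C\dot AC .
\]
Then $A$ is a polynomial with Hermitian coefficients, of size $n$ say. The nonzero eigenvalues of $G$ are the nonzero numbers $\pm s_j(G_1)$, and $\tr S^2=2N_1$. So \eqref{eq:bernstein} is equivalent to
\begin{equation}\label{eq:herm}
\int_E\tr\bigl(\sqrt{\mu^2+G^2}-\mu\bigr)dt\le\int_E\mu\tr S^2\,dt .
\end{equation}

\paragraph{Step II: Two harmonic functions.}
We use the following standard facts \cite{ransford,totik}. The Green function $g$ of $\mathbb C\setminus E$ is continuous on $\mathbb C$, harmonic and positive off $E$, zero on $E$, and equal to $\log|z|+O(1)$ at infinity. At interior points of $E$, its derivative from above is $\partial_yg=\pi\omega_E>0$. There is also a unique continuous function $h$ on the Riemann sphere, harmonic off $E$, such that
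\[
h=\Gamma:=\tfrac12\log\det(I+A^2)\quad\text{on }E .
\]
By uniqueness, $h(\bar z)=h(z)$.

Since $\Gamma$ is real analytic, Schwarz reflection shows that $h$ is smooth up to the interior of $E$ from either side. The same holds for $g$. At an endpoint $e$, substitute $z=e\pm\zeta^2$ and reflect in $\zeta$. This gives $|\nabla h|=O(|z-e|^{-1/2})$.

The flux of $h$ through a large circle vanishes, because $h$ is harmonic at infinity. Shrink the circle onto the two sides of $E$, together with circles of radius $\epsilon$ around the endpoints. The small circles contribute $O(\epsilon^{1/2})$, and the two sides contribute equally. Hence
\begin{equation}\label{eq:flux}
\int_E\partial_yh\,dt=0 .
\end{equation}
It is now enough to prove, at every interior point $t_0$ of $E$, that
\begin{equation}\label{eq:pointwise}
\tr\bigl(\sqrt{\mu^2+G^2}-\mu\bigr)\le\mu\tr S^2+\partial_yh .
\end{equation}

\paragraph{Step III: A determinant that touches $e^\Gamma$ at $t_0$.}
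In Steps III--V, the symbols $C,S,G,\dot A,\mu$ denote values at $t_0$. Define
\[
Y=\mu(\mu^2+G^2)^{-1/2},\qquad Z=G(\mu^2+G^2)^{-1/2},
\]
\[
X=\frac12\begin{pmatrix}I+Y&-\ii Z\\ \ii Z&I-Y\end{pmatrix},\qquad
U=\begin{pmatrix}C&-S\\S&C\end{pmatrix}.
\]
The Hermitian matrices $Y$ and $Z$ commute, and $Y^2+Z^2=I$. So $X$ is an orthogonal projection with $\|X\|_1=\tr X=n$. The matrix $U$ is unitary.

Let $\tau(W)$ be the sum of the two diagonal blocks of a $2n\times2n$ matrix $W$. Then $\tau(X)=I$. Since $\tr(\tau(W)Q)=\tr(W(Q\oplus Q))$, duality gives $\|\tau(W)\|_1\le\|W\|_1$. For an $n\times n$ matrix $H$ and $\beta\in\mathbb C$, put
\[
\mathcal A(H,\beta)=\begin{pmatrix}I&-\beta H\\ \beta H&\beta^2I\end{pmatrix},\qquad
F(H,\beta)=\tau\bigl(XU^*\mathcal A(H,\beta)\bigr).
\]

Suppose that $H$ is Hermitian and $|\beta|=1$. Then $\mathcal A^*\mathcal A=(I+H^2)\oplus(I+H^2)$. With $Q=(I+H^2)^{-1/2}$, the matrix $\mathcal A\,(Q\oplus Q)$ is therefore unitary, and $\|FQ\|_1\le\|X\|_1=n$. The arithmetic--geometric mean inequality for singular values gives $|\det(FQ)|\le1$. That is,
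\begin{equation}\label{eq:boundary}
\log|\det F(H,\beta)|\le\tfrac12\log\det(I+H^2).
\end{equation}
At $(A(t_0),1)$ we have $\mathcal A=U(C^{-1}\oplus C^{-1})$. Hence $F=C^{-1}$ there, and equality holds in \eqref{eq:boundary}.

\paragraph{Step IV: The maximum principle.}
For $z\in\mathbb C$ define
\[
u(z)=\max_{|\zeta|=1}\log\bigl|\det F\bigl(A(z),\zeta e^{-mg(z)}\bigr)\bigr| .
\]
The function $e^u$ is continuous. Near any point off $E$, write $g=\operatorname{Re}\tilde g$ with $\tilde g$ holomorphic. Replacing $g$ by $\tilde g$ does not change the maximum over $\zeta$. Thus $u$ is locally a supremum of logarithms of moduli of holomorphic functions, and is subharmonic off $E$.

It is bounded above, because $e^{-mg}A$ is bounded. On $E$ we have $u\le h$ by \eqref{eq:boundary}. The maximum principle for functions bounded above allows the single exceptional point $\infty$, so $u\le h$ everywhere. In particular,
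\begin{equation}\label{eq:touch}
\log\bigl|\det F\bigl(A(t_0+\ii y),e^{-mg(t_0+\ii y)}\bigr)\bigr|\le h(t_0+\ii y)\qquad(y\ge0),
\end{equation}
with equality at $y=0$.

\paragraph{Step V: The normal derivative.}
At $y=0$, the two arguments of $F$ in \eqref{eq:touch} have derivatives $\ii\dot A$ and $-\mu$. Since $F^{-1}=C$ there, the left side has derivative $\operatorname{Re}\tr(XD)$, where
\[
D=U^*\,\partial_y\mathcal A\,(C\oplus C)
=\begin{pmatrix}K&-\ii G-\mu SC\\ \ii G-\mu SC&K-2\mu C^2\end{pmatrix},
\qquad K=\ii S\dot AC-\mu S^2 .
\]
The terms containing $SC$ cancel in the trace, which leaves
\[
\tr(XD)=\tr K+\tr(ZG)-\mu\tr\bigl((I-Y)C^2\bigr).
\]
Both $CS$ and $\dot A$ are Hermitian, so $\operatorname{Re}\tr K=-\mu\tr S^2$. Also $I-Y\succeq0$ and $C^2\preceq I$. Differentiating \eqref{eq:touch} therefore gives
\[
\partial_yh\ge-\mu\tr S^2+\tr(ZG+\mu Y-\mu I).
\]
Since $ZG+\mu Y=\sqrt{\mu^2+G^2}$, this is \eqref{eq:pointwise}. Together with \eqref{eq:flux}, it proves \eqref{eq:herm}.

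\paragraph{Step VI: The periodic case and sharpness.}
For a trigonometric polynomial, work in the upper half--plane with $g(z)=\operatorname{Im}z$. Let $h$ be the bounded periodic harmonic extension of $\Gamma$. Its Fourier series shows that $h$ is smooth up to the real line and that $\int_0^{2\pi}\partial_yh\,dt=0$. Again $e^{-mg}A$ is bounded, so Steps III--V apply with $\mu=m$.

For sharpness, take $E=[-1,1]$, $\lambda=1$ and the scalar $J=bT_m$, where $T_m$ is the Chebyshev polynomial. Then $G_1=(\arctan bT_m)'$. As $b\to\infty$, we have $\int|G_1|\to\pi m$ and $G_1\to0$ almost everywhere. The left side of \eqref{eq:bernstein} is at least $\int(|G_1|-\min(|G_1|,\mu))$, which tends to $\pi m$ by dominated convergence. The right side is at most $\pi m$. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

For the first function, scale to $\lambda=1$. Put $R=(I+M)^{-1}$ and $\Sigma=J^*R^{1/2}$. Then $\|\Sigma\|_{\op}\le1$, $\|\Sigma\|_{\HS}^2=N_1$, and
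\[
\tfrac d{dt}\varphi(M)=R\dot MR=R^{1/2}G_1\Sigma+(R^{1/2}G_1\Sigma)^* .
\]
By Horn's inequality, the trace norm of this matrix is at most $2\sum_js_j(G_1)s_j(\Sigma)$. For $x\ge0$ and $0\le y\le1$, Cauchy--Schwarz gives
\[
xy\le\sqrt{\mu^2+x^2}-\mu\sqrt{1-y^2}\le\sqrt{\mu^2+x^2}-\mu+\mu y^2 .
\]
Sum over $j$ and apply \eqref{eq:bernstein}. The second case follows by Fubini's theorem from
$x^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{x}{x+\lambda}\lambda^{\gamma-1}d\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

\paragraph{Notation.}
Replacing $J$ by $J/\sqrt\lambda$ divides $V$ by $\lambda$ and $B$ by $\sqrt\lambda$. We may thus take $\lambda=1$. We write $G[J]$ and $N[J]$ to show the dependence on the path, and put $\|G\|_{(q)}=\sum_{j\le q}s_j(G)$.

\begin{lemma}\label{lem:elem}
At each fixed time:
\begin{enumerate}
\item[(a)] $V\le9\|G[J]\|_{(n_1)}$;
\item[(b)] $N[\sum_{i=1}^rc_iJ_i]\le r\sum_{i=1}^rN[J_i]$ whenever all $|c_i|\le1$;
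\item[(c)] if $\|J-p\|_{\op}\le1$, then $\|G[J]\|_{(q)}\le3\|G[p]\|_{(q)}+q\|\dot J-\dot p\|_{\op}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\dot JJ^*=(I+M)^{1/2}\,G[J]\,J^*(I+M)^{1/2}$. On the range of $P_{[0,2)}$, the operators $(I+M)^{1/2}$ and $J^*(I+M)^{1/2}$ have norms at most $\sqrt3$ and $\sqrt6$. After compression, each of the two terms of $\dot M$ has rank at most $n_1$. Each therefore has trace norm at most $\sqrt{18}\,\|G[J]\|_{(n_1)}$, and $2\sqrt{18}<9$.

(b) Put $M_i=J_iJ_i^*$ and $\Sigma=r\sum_iM_i$. By Cauchy--Schwarz, $(\sum c_iJ_i)(\sum c_iJ_i)^*\preceq\Sigma$. Monotonicity of eigenvalues bounds the left side of (b) by
\[
\tr\Sigma(I+\Sigma)^{-1}=r\sum_i\tr M_i(I+\Sigma)^{-1}\le r\sum_i\tr M_i(I+M_i)^{-1}.
\]

(c) We have $I+pp^*\preceq3(I+JJ^*)$, so $\|(I+JJ^*)^{-1/2}(I+pp^*)^{1/2}\|_{\op}\le\sqrt3$. The same holds with $J^*J$ and $p^*p$. Now insert $\dot J=\dot p+(\dot J-\dot p)$ into \eqref{eq:G}.
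\end{proof}

\begin{lemma}\label{lem:transfer}
Let $K\subset[0,T]$ be compact, and let $p$ be a polynomial of degree at most $m\ge0$ with Hilbert--Schmidt coefficients. Suppose that $N[p]\le k'$ on $K$. Then $\int_K\|G[p]\|_{(q)}dt\le\pi m(k'+q)$. If also $\|J-p\|_{\op}\le1$ on $K$, then
\[
\int_K\|G[J]\|_{(q)}\,dt\le3\pi m(k'+q)+q\int_K\|\dot J-\dot p\|_{\op}\,dt .
\]
\end{lemma}

\begin{proof}
If $m=0$, then $G[p]=0$. Otherwise, since $N[p]$ is continuous, $K$ lies in a finite union $E$ of nondegenerate compact intervals on which $N[p]\le k'+\epsilon$. The norm $\|G[p]\|_{(q)}$ is at most $q\mu$ plus the left integrand of \eqref{eq:bernstein}. Since $\int_E\mu=\pi m$, Theorem~\ref{thm:bernstein} gives the first claim as $\epsilon\to0$. The second follows from Lemma~\ref{lem:elem}(c).
\end{proof}

Let $K=\{t:N[J(t)]\le k\}$. The path is norm continuous, so $N[J]$ is lower semicontinuous and $K$ is compact. If $k<1/2$, the shell is empty on $K$. So assume $k\ge1/2$ and put $q=\lfloor2k\rfloor$. On $K$ we have $n_1\le q$. By Lemma~\ref{lem:elem}(a), and since $27\pi<85$, the bound \eqref{eq:limit} follows from
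\begin{equation}\label{eq:goal}
\int_K\|G[J]\|_{(q)}\,dt\le3\pi\,d(1)\,k .
\end{equation}

\paragraph{Step I: Condition P.}
Here \eqref{eq:goal} follows from the first claim of Lemma~\ref{lem:transfer}, with $p=J$.

\paragraph{Step II: Condition A.}
Cut $[0,T]$ into at most $1+2T/\rho$ closed intervals $I$ of length at most $\rho/2$. Let $m=\lceil\log^+B/\log4\rceil$, and let $p$ be the Taylor polynomial of degree $m$ at the center of $I$. Cauchy's estimates give
\[
\sup_I\|J-p\|_{\HS}\le B\sum_{j>m}4^{-j}\le\frac13,\qquad
\int_I\|\dot J-\dot p\|_{\HS}\,dt\le2B\sum_{j>m}4^{-j}\le\frac23 .
\]
By Lemma~\ref{lem:elem}(b), $N[p]\le2(k+1/9)\le3k$ on $K\cap I$. By Lemma~\ref{lem:transfer}, this set contributes at most
\[
15\pi mk+4k/3\le3\pi k(5m+1).
\]
Since $5m+1\le6+2\log^+(B^2)$, summing over $I$ proves \eqref{eq:goal}.

\paragraph{Step III: Condition S$_r$.}
An error that is small only in operator norm can have a large effective dimension, so we interpolate instead of expanding. Cut $[0,T]$ into at most $1+TB^{1/r}$ closed intervals $I$ with $B|I|^r\le1$. Discard those for which $K\cap I$ is finite.

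In each remaining interval, choose $t_1,\dots,t_r\in K\cap I$ to maximize $\prod_{i<j}|t_i-t_j|$. By maximality, the Lagrange basis polynomials $L_i$ of these nodes satisfy $|L_i|\le1$ on $K\cap I$. The interpolant $p=\sum_iL_iJ(t_i)$ has degree at most $r-1$, and Lemma~\ref{lem:elem}(b) gives $N[p]\le r^2k$ on $K\cap I$.

Each matrix element of $J-p$ has $r$ zeros in $I$, and by Rolle's theorem its derivative has $r-1$. The scalar interpolation remainder then gives
\[
\|J-p\|_{\op}\le B|I|^r\le1,\qquad \|\dot J-\dot p\|_{\op}\le B|I|^{r-1}\qquad\text{on }I.
\]
By Lemma~\ref{lem:transfer}, the set $K\cap I$ contributes at most
\[
3\pi(r-1)(r^2+2)k+2k\le3\pi(r^3-1)k+2k\le3\pi r^3k .
\]
Summing over $I$ proves \eqref{eq:goal}.

\paragraph{Step IV: Normalization.}
Return to general $\lambda$ and write $1/N_\lambda=\int_{N_\lambda}^\infty k^{-2}dk$. By Fubini's theorem and \eqref{eq:limit},
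\[
\bar v(\lambda)\le85\,d(\lambda)\,\lambda\int_{N_-}^\infty\frac{\min(k,N_+)}{k^2}\,dk,
\]
which is \eqref{eq:vbar}. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

(i) Put $a=1-1/(2r)$. By \eqref{eq:vbar}, $\bar v(\lambda)=O(\lambda^a\log(1/\lambda))$. Hence $\sum_{j\ge1}j^{-3}2^{ja}v(2^{-j},t)$ is integrable in $t$, and so is finite almost everywhere.

(ii) The same bound for every $r$ gives $\bar v(\lambda)\le\lambda^{1-o(1)}$. For the lower bound, fix a smooth nondecreasing $\psi$ that equals $0$ on $[0,1]$, equals $1$ on $[2,\infty)$, and has $\psi'\le2$. Put $\Phi_\lambda(t)=\tr\psi(M(t)/\lambda)$. The path $M$ is now $C^1$ in norm, and locally only finitely many eigenvalues contribute. Thus
\[
|\dot\Phi_\lambda|=\frac1\lambda\Bigl|\sum_i\psi'(\lambda_i/\lambda)\,\Omega_{ii}\Bigr|\le\frac2\lambda\sum_{i\in\mathcal S_\lambda}|\Omega_{ii}| .
\]
By hypothesis, $\#\{j:\lambda_j>x\}\sim(c/x)^{1/\alpha}$ as $x\to0$, uniformly in $t$. Since $\min\alpha>1$, it follows, again uniformly, that
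\begin{equation}\label{eq:Phi}
\Phi_\lambda\sim(c/\lambda)^{1/\alpha}\int_1^2\psi'(x)\,x^{-1/\alpha}dx,\qquad n_\lambda\asymp N_\lambda\asymp\Phi_\lambda .
\end{equation}
For any two times $t_1,t_2$ and small $\lambda$, we obtain from \eqref{eq:drift} that
\[
\bar v(\lambda)\gtrsim\int_0^T\frac1{n_\lambda}\sum_{i\in\mathcal S_\lambda}|\Omega_{ii}|\,dt
\gtrsim\lambda\int_0^T\frac{|\dot\Phi_\lambda|}{\Phi_\lambda}\,dt
\ge\lambda\Bigl|\log\frac{\Phi_\lambda(t_1)}{\Phi_\lambda(t_2)}\Bigr| .
\]
By \eqref{eq:Phi}, the last logarithm has order $\log(1/\lambda)$ if $\alpha(t_1)\ne\alpha(t_2)$. It has a nonzero limit if $\alpha$ is constant and $c(t_1)\ne c(t_2)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

For functions $b_j$ with $|b_j|\le1$ on $[0,1]$, chosen below, put
\[
D(t)=\mathrm{diag}\bigl(j^{-\alpha/2}(1+b_j(t)/20)\bigr)_{j\ge1}.
\]
Consider the model $f(s,w)=(s,D(-\log s)w)$, with $s>0$, $w\in\ell^2$ and target zero. Then $(s,w)=(e^{-t},0)$ solves the gradient flow of $\frac12\|f\|^2$, and along it $J(t)=1\oplus D(t)$.

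Let $\lambda$ be small. Then $N_\lambda\asymp\lambda^{-1/\alpha}$. Since $M$ is diagonal, $V$ is the sum of the absolute eigenvalue speeds in the shell, and coordinate $j$ has speed comparable to $j^{-\alpha}|\dot b_j|$. Only coordinates with $j\asymp\lambda^{-1/\alpha}$ ever visit the shell. Those with $1.2\lambda\le j^{-\alpha}\le1.8\lambda$ never leave it, and their number has order $\lambda^{-1/\alpha}$.

In each choice below, $\int_0^1|\dot b_j|\,dt$ has the same order for all $j\asymp\lambda^{-1/\alpha}$. Hence $\bar v(\lambda)\asymp\lambda\int_0^1|\dot b_j|\,dt$ for such $j$. We also use that $\int_0^1|\cos\omega t|\,dt\asymp1$ uniformly in $\omega$.

\begin{enumerate}
\item[(i)] Take $b_j(t)=T_m(2t-1)$. Its total variation is $2m$.
\item[(ii)] Take $b_j(t)=\sin(t\log j)$. Its variation has order $\log j$. Since $|b_j(z)|\le j^{|\operatorname{Im}z|}$, Condition A holds for every $\rho<(\alpha-1)/2$.
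\item[(iii)] Take $b_j(t)=\sin(j^{\alpha(1-a)}t)$. Its variation has order $\lambda^{a-1}$. For $1\le l\le r$, the $l$th derivative of the $j$th entry of $D$ is at most $j^{\alpha(l(1-a)-1/2)}\le1$ in absolute value. So Condition S$_r$ holds. \qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:mlp}}

Define $\delta^L=1$ and
\[
\delta^{l-1}(j)=\tanh'(h^{l-1}(j))\int W^l(i,j)\,\delta^l(i)\,d\nu_l(i).
\]
The components of $\nabla f(x)$ are $\delta^1(i)x$ and $\delta^l(i)\tanh h^{l-1}(j)$. The flow is $\dot\theta=-\E[(f-y)\nabla f]$.

At time zero $|f|\le1$. The loss decreases, so $\E|f-y|\le2$ at all times. Hence
\[
\|\dot W^l\|_\infty\le2\prod_{l'>l}\|W^{l'}\|_\infty,\qquad \|\dot w\|_\infty\le2\prod_{l'>1}\|W^{l'}\|_\infty .
\]
By descending induction on $l$, the flow exists on $[0,T]$ and satisfies $\|W^l\|_\infty\le K=K(L,T)$.

Now perturb a point $\theta(t_0)$ of the trajectory by a complex vector of supremum norm at most $\epsilon$. On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\tanh'z|\le2$. Let $\Delta_l$ be the largest resulting change of $h^l$. Then $\Delta_1\le\epsilon$, and $\Delta_l\le\epsilon+2K\Delta_{l-1}$ as long as $\Delta_{l-1}\le1/2$. Choose $\epsilon=\epsilon(L,T)$ so that all $\Delta_l\le1/2$. On this complex ball, $f$, $\nabla f$ and the vector field are holomorphic, and are bounded in supremum norm by constants depending only on $L$ and $T$.

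Picard iteration extends the trajectory holomorphically, inside the ball, to a disc around $t_0$ of radius $\rho=\rho(L,T)$. The extensions for different $t_0$ agree by the identity theorem. On their union $J$ is holomorphic, and $\|J\|_{\HS}^2=\E\|\nabla f(x)\|^2\le B(L,T)^2$. This is Condition A. Finally, apply \eqref{eq:vbar} with $N_-=1/2$ and $N_+=B^2/\lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

We may assume $m\ge1$. Let $\zeta,\zeta'$ be independent standard Gaussian vectors, and put $\theta(t)=\theta_0+\sigma(\zeta\cos t+\zeta'\sin t)$. Then $J(\theta(t))$ is a trigonometric polynomial of degree at most $m$. Lemma~\ref{lem:elem}(a), the periodic case of Theorem~\ref{thm:bernstein}, and $n_\lambda\le2N_\lambda$ give
\[
\int_0^{2\pi}V\,dt\le9\lambda m\int_0^{2\pi}(N_\lambda+n_\lambda)\,dt\le27\lambda m\int_0^{2\pi}N_\lambda\,dt .
\]
The law of $(\theta(t),\dot\theta(t))$ does not depend on $t$. Hence $\E V(\lambda,0)\le27\lambda m\,\E N_\lambda$.

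Let $\gamma_i$ be the vector with coordinates $\langle\phi_i,(\partial M/\partial\theta_l)\phi_i\rangle$ at $\theta(0)$. It does not depend on $\zeta'$. Since $\dot\theta(0)=\sigma\zeta'$, we have $V(\lambda,0)\ge\sigma\sum_{i\in\mathcal S_\lambda}|\langle\gamma_i,\zeta'\rangle|$. Averaging first over $\zeta'$ yields
\[
\sigma\sqrt{2/\pi}\;\E\sum_{i\in\mathcal S_\lambda}\|\gamma_i\|\le27\lambda m\,\E N_\lambda .
\]
In the direction $\xi$ we have $|\Omega_{ii}|=|\langle\gamma_i,\xi\rangle|\le\|\gamma_i\|$. The claim follows because $27\sqrt{\pi/2}<34$. \qed

\end{document}
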